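\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bQ}{\widehat{\mathcal{Q}}}
\newcommand{\base}{\mathfrak{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SEP}{\mathrm{SEP}}
\newcommand{\SEPp}{\mathrm{SEP}_{+}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[2]{|#1\rangle\langle #2|}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
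\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\trnorm}[1]{\lVert #1\rVert_{1}}
\newcommand{\hsnorm}[1]{\lVert #1\rVert_{\mathrm{HS}}}

\title{\Large\textbf{A short proof that membership in the cone\\ of states over time is NP-hard}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The states over time $(\rho\otimes\one)\star J_\cE$, one for each state $\rho$ and channel $\cE$, generate a convex cone $\bQ$. Hoogsteder-Riera~\cite{Hoo26a} proved that membership in $\bQ$ is NP-hard, even at inverse-polynomial accuracy, by determining an exposed face of $\bQ$ and proving a stability theorem for that face. We give a proof that needs neither step. Let the output be $A'R$, with $A'$ a copy of the $d$-dimensional input $A$, and let $S$ swap $A$ and $A'$. We show that every trace-one $Y\in\bQ$ satisfies
\[
\bigl(\tfrac1d\Tr[SY]\bigr)^2+\tfrac14\dist_1\bigl(\Tr_A Y,\ \SEP(A'{:}R)\bigr)^2\le1,
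\]
by writing $\frac1d\Tr[SY]$, for a pure input, as the overlap of a purification of the output with a product vector. This one inequality gives the hardness and semidefinite non-representability theorems of~\cite{Hoo26a}, in the same dimensions and at a coarser accuracy. An appendix recovers the exposed face and lowers the factor $d^{3/2}$ in its stability bound to the optimal $d^{1/2}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{States over time and earlier work}

A classical joint distribution at two times is the product of an initial distribution and a transition matrix. A quantum analogue is the \emph{state over time}, or \emph{stote}, of a state $\rho$ on $A$ and a channel $\cE\colon A\to B$:
\begin{equation}\label{eq:stote}
Q_{\rho,\cE}=(\rho\otimes\one_B)\star J_\cE,\qquad
J_\cE=\sum_{ij}\ketbra{i}{j}\otimes\cE(\ketbra{j}{i}),\qquad
X\star Y=\tfrac12(XY+YX).
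\end{equation}
This form is due to Fullwood and Parzygnat~\cite{FP22} and extends the two-time pseudo-density matrices of~\cite{FJV15}. Stotes are Hermitian but can have negative eigenvalues. We write $\bQ$ for the cone of their finite nonnegative combinations and $\bQ^*$ for its dual under the trace pairing.

Hoogsteder-Riera, Calsamiglia and Winter~\cite{HCW26} use stotes as couplings in quantum optimal transport, and ask for a description of these two cones. Hoogsteder-Riera~\cite{Hoo26a} shows that no efficient description should be expected. Exact and weak membership are NP-hard, by reduction from separability, and in general $\bQ$ has no finite semidefinite representation. These are the theorems reproved here.

Two later papers are close to this subject. In~\cite{Hoo26b}, Hoogsteder-Riera constructs inner and outer semidefinite hierarchies for $\bQ$. Lie~\cite[Supplemental Material, Sec.~III\,C]{Lie26} gives an exact equivalence with separability for mixtures of the non-Hermitian products $(\rho\otimes\one)J_\cE$. Both quote the hardness of $\bQ$ from~\cite{Hoo26a}, and we know of no other proof of it.

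\subsection{Results and outline of the proof}

Throughout, $B=A'R$, where $A'$ is a copy of $A$. We put $d=\dim A$, $r=\dim R$ and $N=d^2r$. Hardness for these outputs implies hardness for general outputs. We prove the following statements, all first obtained in~\cite{Hoo26a}.
\begin{itemize}
\item \emph{Exact membership.} Testing whether a rational matrix lies in $\bQ$ is NP-hard (Theorem~\ref{thm:exact}).
\item \emph{Weak membership.} The problem stays NP-hard at inverse-polynomial accuracy (Theorem~\ref{thm:weak}). Hardness extends to optimization and to $\bQ^*$ (Corollary~\ref{cor:dual}).
\item \emph{No semidefinite lift.} For $d,r\ge2$ with $d+r>5$, the cone $\bQ$ is not a linear image of a spectrahedron (Theorem~\ref{thm:lift}).
\end{itemize}

We keep the reduction of~\cite{Hoo26a} and replace the proof that it is correct. The reduction sends a bipartite state $\sigma$ to $L(\sigma)=(\sigma_{AR}\otimes\one_{A'})\star S$, where $S$ swaps $A$ and $A'$, and mixes in a little of $\one/N$. It is immediate that separable states land in $\bQ$. The difficulty is the converse: if some $Y\in\bQ$ is near $L(\sigma)$, then $\sigma$ must be nearly separable.

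In~\cite{Hoo26a} the converse comes from the face of $\bQ$ exposed by $W_0=d\one-S$, a cost operator taken from~\cite[Prop.~5.1]{HCW26}. That proof first classifies the channels of zero cost. It then shows that a channel of small cost is close to one of these, passing from Kraus operators to Choi matrices, through a partial transpose, to stotes. Finally it traces out $A'$ and renormalizes to obtain a separable state near $\sigma$.

\paragraph{The idea.}
We trace out $A$ instead. The output marginal of $L(\sigma)$ is also $\sigma$, and output marginals are much easier to control. For a pure input $\psi$ and a channel with Stinespring isometry $V$, the output is an ordinary state, purified by the single vector $V\psi$. The swap expectation is an overlap of this same vector with a product vector:
\[
\tfrac1d\Tr[SQ]=\re\ip{V\psi}{\psi\otimes a}\qquad\text{for some $a$ with }\norm{a}\le1 .
\]
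So if the left side is near $1$, the output is near a product state, and convexity handles mixtures. We never need to show that a channel is close to the identity, or that $Y$ is close to a face. The estimate loses no dimension factor. A separability gap $\delta$ becomes the accuracy $\delta^2/(64N)$, compared with $\delta^2/(4096\,Nd^3(d+1)^2)$ in~\cite{Hoo26a}.

The overlap formula is a dilated form of the Kraus-operator formula in~\cite[Remark~5.3]{HCW26} and~\cite[Lemma~3.1]{Hoo26a}. Bounding a trace distance by an overlap of purifications is the usual proof of one of the Fuchs--van de Graaf inequalities~\cite{FvdG99}. What is new is their application to the output marginal (Proposition~\ref{prop:swap}). Lemma~\ref{lem:balls}, and the deductions of Corollary~\ref{cor:dual} and Theorem~\ref{thm:lift}, follow~\cite{Hoo26a}. We assume no result about stotes from the literature. Appendix~\ref{app:face}, which the main text does not use, recovers the exposed face and answers the question in~\cite[Sec.~5, (3)]{Hoo26a} on the dimension dependence of its stability bound.

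\subsection{Notation and elementary identities}\label{sec:notation}

Systems are finite-dimensional, and $A$ is identified with $A'$ through the basis $\ket1,\dots,\ket d$. For a unit vector $v$, let $P_v=\ketbra{v}{v}$. The separable states on $A'R$, or on $AR$, form a compact convex set $\SEP$, and $\SEPp$ is the cone it generates. Distances to a set in the trace and Hilbert--Schmidt norms are written $\dist_1$ and $\dist_{\mathrm{HS}}$.

We use four textbook facts~\cite{Wat18}. Every channel has a Stinespring form $\cE(X)=\Tr_E[VXV^\dagger]$ with $V\colon A\to BE$ an isometry. Channels, including partial traces, do not increase the trace norm. An $n\times n$ matrix satisfies $\hsnorm{X}\le\trnorm{X}\le\sqrt n\,\hsnorm{X}$. Unit vectors satisfy
\begin{equation}\label{eq:pure-distance}
\tfrac14\trnorm{P_v-P_w}^2=1-|\ip{v}{w}|^2 .
\end{equation}

For a pure input, carrying out the sum over $i$ in~\eqref{eq:stote} gives
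\begin{equation}\label{eq:pure-stote}
Q_{P_\psi,\cE}=\tfrac12(T+T^\dagger),\qquad
T:=(P_\psi\otimes\one)J_\cE=\sum_{j=1}^d\ketbra{\psi}{j}\otimes\cE(\ketbra{j}{\psi}).
\end{equation}
Here $\Tr_AT=\cE(P_\psi)$. Since $Q_{\rho,\cE}$ is linear in $\rho$, it follows that $\Tr_AQ_{\rho,\cE}=\cE(\rho)$, and so stotes have trace one. The same linearity shows that the base
\[
\base:=\{Y\in\bQ:\Tr Y=1\}
\]
is the convex hull of the pure-input stotes, as also noted in~\cite[Lemma~2.2]{Hoo26b}. Each nonzero element of $\bQ$ is a positive multiple of an element of $\base$.

Finally, let $S=S_{AA'}\otimes\one_R$ with $S_{AA'}=\sum_{ij}\ketbra{ij}{ji}$, and define
\[
s(Y):=\tfrac1d\Tr[SY].
\]
The operator $S$ is a Hermitian unitary, so $|s(Y)|\le\trnorm{Y}$. For $X$ on $A$ and $Z$ on $A'R$ we have the swap identity
\begin{equation}\label{eq:swap-trick}
\Tr[S(X\otimes Z)]=\Tr[(X\otimes\one_R)Z].
\end{equation}

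\section{The base of the cone and its weak problems}\label{sec:geometry}

This section fixes the computational problems and records that $\base$ has an interior ball. Balls are closed Hilbert--Schmidt balls in the affine space of trace-one Hermitian matrices. Here and in Section~\ref{sec:complexity} we take $d,r\ge2$.

\begin{lemma}[inner and outer balls]\label{lem:balls}
The set $\base$ is compact, contains the ball of radius $1/N$ about $\one/N$, and is contained in the ball of radius $d+1$ about $\one/N$.
\end{lemma}

\begin{proof}
The stotes are a continuous image of the compact set of pairs $(\rho,\cE)$, so their convex hull is compact. For a state $\tau$ on $B$, the channel $X\mapsto\Tr[X]\,\tau$ has $J_\cE=\one\otimes\tau$ and stote $\rho\otimes\tau$. Hence $\base$ contains all states that are separable across $A{:}B$. By the theorem of Gurvits and Barnum~\cite{GB02}, these include the ball of radius $1/\sqrt{N(N-1)}\ge1/N$ about $\one/N$. For the outer ball, each of the $d$ terms in~\eqref{eq:pure-stote} has trace norm at most $1$, so $\hsnorm{Y}\le d$ on $\base$.
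\end{proof}

\paragraph{Weak problems.}
The conventions are those of~\cite{GLS88,Hoo26a}. An instance of \emph{weak membership} is a rational trace-one Hermitian matrix $X$ and a rational accuracy $\varepsilon>0$. The answer must be YES if the $\varepsilon$-ball about $X$ lies in $\base$, and NO if that ball misses $\base$. Otherwise either answer is acceptable. \emph{Weak optimization} asks for $\max_{Y\in\base}\Tr[KY]$ to within $\varepsilon$, given a rational Hermitian $K$. The weak problems for $\bQ^*$ are defined in the same way from $\base^*:=\{Z\in\bQ^*:\Tr Z=1\}$. The dimensions are part of the input.

\section{The swap inequality and the embedding}\label{sec:swap}

We compute $s$ on a pure-input stote, deduce an inequality on all of $\base$, and apply it to the map~$L$.

\begin{lemma}[overlap formula]\label{lem:overlap}
Let $V\colon A\to A'RE$ be a Stinespring isometry of $\cE$, and define vectors in $RE$ by
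\[
a_j:=(\bra{j}_{A'}\otimes\one_{RE})\,V\ket{j},\qquad a:=\frac1d\sum_{j=1}^da_j .
\]
Then $\norm{a}\le1$, and $s(Q_{P_\psi,\cE})=\re\ip{V\psi}{\psi\otimes a}$ for every unit vector $\psi$.
\end{lemma}

\begin{proof}
Each $a_j$ is a component of the unit vector $V\ket j$, so $\norm{a_j}\le1$ and hence $\norm a\le1$. By~\eqref{eq:pure-stote} and~\eqref{eq:swap-trick},
\[
\Tr[ST]=\sum_j\Tr\bigl[(\ketbra{\psi}{j}\otimes\one_{RE})\,V\ketbra{j}{\psi}V^\dagger\bigr]
=\sum_j\ip{V\psi}{\psi\otimes a_j}.
\]
Take real parts and divide by $d$.
\end{proof}

\begin{proposition}[swap inequality]\label{prop:swap}
Every $Y\in\base$ satisfies
\begin{equation}\label{eq:swap-inequality}
s(Y)^2+\tfrac14\dist_1(\Tr_AY,\SEP)^2\le1 .
\end{equation}
\end{proposition}

\begin{proof}
The distance to a convex set is convex and nonnegative, so the left side is convex in $Y$. We may therefore assume $Y=Q_{P_\psi,\cE}$. In Lemma~\ref{lem:overlap} write $a=\norm{a}\,u$ with $u$ a unit vector. Then $|s(Y)|\le|\ip{V\psi}{\psi\otimes u}|$, and~\eqref{eq:pure-distance} gives
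\[
\tfrac14\trnorm{P_{V\psi}-P_\psi\otimes P_u}^2\le1-s(Y)^2 .
\]
Now trace out $E$. The first projector becomes $\cE(P_\psi)=\Tr_AY$, the second becomes the product state $P_\psi\otimes\Tr_EP_u$, and their distance does not increase.
\end{proof}

For Hermitian $\sigma$ on $AR$, let $L(\sigma):=(\sigma\otimes\one_{A'})\star S$, an operator on $AA'R$. This is the map of~\cite{Hoo26a}. As $S$ is a permutation matrix, $L$ takes rational matrices to rational matrices in polynomial time.

\begin{theorem}[embedding]\label{thm:embedding}
For every Hermitian $\sigma$,
\begin{equation}\label{eq:L-identities}
\Tr_AL(\sigma)=\sigma,\qquad s(L(\sigma))=\Tr\sigma .
\end{equation}
Moreover, $L(\sigma)\in\bQ$ if and only if $\sigma\in\SEPp$.
\end{theorem}

\begin{proof}
Let $\rho$ and $\tau$ be states on $A$ and $R$. The channel $\cE(X)=X\otimes\tau$ has $J_\cE=S_{AA'}\otimes\tau$, so $L(\rho\otimes\tau)=Q_{\rho,\cE}$. This is a stote with output marginal $\rho\otimes\tau$. Hence $L(\SEPp)\subseteq\bQ$, and the first identity holds because product states span the Hermitian matrices. The second follows from $S^2=\one$, which gives $\Tr[SL(\sigma)]=\Tr[\sigma\otimes\one_{A'}]=d\Tr\sigma$.

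Conversely, let $L(\sigma)\in\bQ$ with $\sigma\ne0$. Then $L(\sigma)\neq0$, and after scaling we have $Y:=L(\sigma)\in\base$. By~\eqref{eq:L-identities}, $\Tr_AY=\sigma$ and $s(Y)=1$. So~\eqref{eq:swap-inequality} says that $\dist_1(\sigma,\SEP)=0$.
\end{proof}

\section{Hardness and semidefinite non-representability}\label{sec:complexity}

We reduce from the same problem as~\cite{Hoo26a}. Gharibian~\cite[Thm.~1]{Gha10}, strengthening Gurvits~\cite{Gur03}, proved that for some polynomial $q\ge1$ with integer coefficients the following promise problem is NP-hard.\footnote{The statement in~\cite{Gha10} uses Bloch coordinates and promises a margin on both sides of the boundary. To obtain the form used here, round to a rational trace-one Hermitian matrix within half of that margin, and answer NO if the result is not positive semidefinite.}
\begin{quote}
\emph{Gapped separability.} Given a rational state $\sigma$ on $\mathbb C^d\otimes\mathbb C^r$, decide whether $\sigma\in\SEP$ or $\dist_{\mathrm{HS}}(\sigma,\SEP)\ge\delta$, where $\delta=1/q(dr)$.
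\end{quote}
As in that theorem, NP-hardness refers to polynomial-time Turing reductions.

\begin{theorem}[exact membership]\label{thm:exact}
It is NP-hard to decide whether a rational Hermitian matrix on $AA'R$ lies in $\bQ$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:embedding}, the single query $L(\sigma)$ decides whether $\sigma$ is separable.
\end{proof}

\begin{theorem}[weak membership]\label{thm:weak}
Gapped separability with rational gap $\delta\in(0,1]$ reduces, with one query, to weak membership in $\bQ$ at accuracy $\varepsilon=\delta^2/(64N)$. Hence weak membership in $\bQ$ is NP-hard at inverse-polynomial accuracy, that is, strongly NP-hard.
\end{theorem}

\begin{proof}
Put $\theta:=\delta^2/64$, so that $\varepsilon=\theta/N$. Given the state $\sigma$, compute the rational trace-one matrix
\[
X:=(1-\theta)L(\sigma)+\theta\,\one/N .
\]

\emph{If $\sigma$ is separable, the $\varepsilon$-ball about $X$ lies in $\base$.} Each point of this ball has the form $(1-\theta)L(\sigma)+\theta Z$, with $Z$ in the ball of radius $1/N$ about $\one/N$. Both $L(\sigma)$ and $Z$ lie in the convex set $\base$, by Theorem~\ref{thm:embedding} and Lemma~\ref{lem:balls}.

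\emph{If the $\varepsilon$-ball about $X$ meets $\base$, then $\dist_{\mathrm{HS}}(\sigma,\SEP)<\delta$.} Let $Y\in\base$ lie in the ball, so that $\trnorm{Y-X}\le\sqrt N\varepsilon\le\theta$. From~\eqref{eq:L-identities},
\[
s(X)=1-\theta+\theta/d^2\ge1-\theta,\qquad
\trnorm{\Tr_AX-\sigma}=\theta\,\trnorm{\one/(dr)-\sigma}\le2\theta .
\]
Therefore $s(Y)\ge1-2\theta$ and $\trnorm{\Tr_AY-\sigma}\le3\theta$. The first bound gives $1-s(Y)^2\le4\theta$, so Proposition~\ref{prop:swap} yields $\dist_1(\Tr_AY,\SEP)\le4\sqrt\theta$. Altogether
\[
\dist_{\mathrm{HS}}(\sigma,\SEP)\le\dist_1(\sigma,\SEP)\le3\theta+4\sqrt\theta\le7\sqrt\theta<\delta .
\]

The query $(X,\varepsilon)$ must thus be answered YES when $\sigma\in\SEP$, and NO when $\dist_{\mathrm{HS}}(\sigma,\SEP)\ge\delta$.
\end{proof}

This completes the proof of the main theorem. The two remaining statements follow from it and from Theorem~\ref{thm:embedding} by general results on convex sets.

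\begin{corollary}[optimization and duality]\label{cor:dual}
Weak optimization over $\bQ$ is NP-hard. So are exact membership, weak membership and weak optimization for $\bQ^*$.
\end{corollary}

\begin{proof}
We use the following result of Gr\"otschel, Lov\'asz and Schrijver~\cite[Ch.~4]{GLS88}. If a compact convex set $D\subset\mathbb R^n$ lies between two origin-centred balls of given positive rational radii, then weak membership and weak optimization, for $D$ and for its polar $D^\circ$, all reduce to one another in oracle-polynomial time.

By Lemma~\ref{lem:balls} this applies to $D=\base-\one/N$ in the space of traceless Hermitian matrices. Using matrix entries as coordinates changes distances by at most a polynomial factor. For traceless Hermitian $Z$ and $x\in D$ we have $\Tr[(\one-Z)(\one/N+x)]=1-\Tr[Zx]$, so $\base^*=(\one-D^\circ)/N$. The three weak problems therefore inherit hardness from Theorem~\ref{thm:weak}. An exact membership test for $\bQ^*$ also answers weak membership queries.
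\end{proof}

In particular, unless $\mathrm P=\mathrm{NP}$, neither base has a family of semidefinite formulations that can be constructed and weakly optimized over in polynomial time. The next statement is unconditional.

\begin{theorem}[no semidefinite lift]\label{thm:lift}
If $d,r\ge2$ and $d+r>5$, then $\bQ$ is not a linear image of a spectrahedron.
\end{theorem}

\begin{proof}
Fawzi~\cite{Faw21} proved that in these dimensions $\SEP$ is not a linear image of a spectrahedron. The class of such images is closed under linear maps and under intersection with affine subspaces. By Theorem~\ref{thm:embedding}, $\SEP$ is the image under $\Tr_A$ of the affine section $\bQ\cap\{L(\sigma):\Tr\sigma=1\}$. So $\bQ$ is not in the class.
\end{proof}

\section{Open problems}

(1)~\emph{The quadratic loss.} Theorem~\ref{thm:weak} squares the separability gap. Is $\dist_1(\sigma,\SEP)$ bounded by $\mathrm{poly}(d,r)\cdot\dist_1(L(\sigma),\base)$ for all states $\sigma$?

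(2)~\emph{Constant accuracy.} Inequality~\eqref{eq:swap-inequality} contains no dimension factor. The factor $1/N$ in the accuracy comes only from the radius of the inner ball and the change of norm. Our argument does not settle the case of constant Hilbert--Schmidt accuracy, which was raised in~\cite{Hoo26a}.

\appendix
\section{The exposed face and its sharp stability bound}\label{app:face}

The main text avoids the face exposed by $W_0=d\one-S$. For completeness we derive its description~\cite[Thm.~3.5]{Hoo26a} from Lemma~\ref{lem:overlap}, by writing the cost as a sum of squares. The same calculation improves the factor $2\sqrt2\,d^{3/2}$ of~\cite[Prop.~3.6]{Hoo26a} to $2\sqrt d$. The comparison point is the one chosen there. Comparing channels through their dilations is familiar from the information--disturbance tradeoff of~\cite{KSW08}.

\begin{proposition}[face and stability]\label{prop:face}
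For every $Y\in\bQ$ we have $\Tr[W_0Y]\ge0$, and there is $\omega\in\SEPp$ with
\begin{equation}\label{eq:stability}
\trnorm{Y-L(\omega)}\le2\sqrt{d\,\Tr[Y]\,\Tr[W_0Y]} .
\end{equation}
Consequently $W_0\in\bQ^*$, and the exposed face $\bQ\cap W_0^\perp$ equals $L(\SEPp)$.
\end{proposition}

\begin{proof}
First let $Y=Q_{P_\psi,\cE}$, and put $\eta:=\Tr[W_0Y]=d(1-s(Y))$. With $V$, $a_j$ and $a$ as in Lemma~\ref{lem:overlap}, define the contraction $V_0\phi:=\phi\otimes a$ and set $\Delta:=V-V_0$. Then
\[
\norm{\Delta\psi}^2=1-2s(Y)+\norm a^2,\qquad
\norm{\Delta\ket j}^2=1-2\re\ip{a_j}{a}+\norm a^2 .
\]
Add these and sum over $j$. The terms in $\norm a^2$ cancel, leaving
\begin{equation}\label{eq:sos}
\sum_{j=1}^d\bigl(\norm{\Delta\ket j}^2+\norm{\Delta\psi}^2\bigr)=2\eta .
\end{equation}
In particular $\eta\ge0$. Let $\omega:=P_\psi\otimes\Tr_E\ketbra{a}{a}$. Then $L(\omega)$ is given by~\eqref{eq:pure-stote} with $\cE$ replaced by $X\mapsto\Tr_E[V_0XV_0^\dagger]$. Also
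\[
V\ketbra{j}{\psi}V^\dagger-V_0\ketbra{j}{\psi}V_0^\dagger
=\Delta\ketbra{j}{\psi}V^\dagger+V_0\ketbra{j}{\psi}\Delta^\dagger .
\]
Comparing the two sums term by term, and applying Cauchy--Schwarz to the $2d$ terms of~\eqref{eq:sos}, we get
\[
\trnorm{Y-L(\omega)}\le\sum_{j=1}^d\bigl(\norm{\Delta\ket j}+\norm{\Delta\psi}\bigr)\le2\sqrt{d\eta}.
\]

A general $Y\in\bQ$ is a finite sum $\sum_kt_kY_k$ of pure-input stotes with $t_k\ge0$. Take $\omega=\sum_kt_k\omega_k$. We have $\Tr Y=\sum_kt_k$ and $\Tr[W_0Y]=\sum_kt_k\eta_k\ge0$, so~\eqref{eq:stability} follows from $(\sum_kt_k\sqrt{\eta_k})^2\le(\sum_kt_k)(\sum_kt_k\eta_k)$. It implies $\bQ\cap W_0^\perp\subseteq L(\SEPp)$, and Theorem~\ref{thm:embedding} gives the reverse inclusion.
\end{proof}

\begin{remark}[the factor $\sqrt d$ is optimal]
We extend the qubit example of~\cite[Remark~A.2]{Hoo26a} to even $d$. Let $U$ be diagonal, with $d/2$ entries $e^{it}$ and $d/2$ entries $e^{-it}$, and fix a state $\tau$ on $R$. The input $\one/d$ and the channel $X\mapsto UXU^\dagger\otimes\tau$ have stote
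\[
Q=\tfrac1d\,(U^\dagger\otimes U)S_{AA'}\otimes\tau,\qquad
\eta:=\Tr[W_0Q]=d-\tfrac1d|\Tr U|^2=d\sin^2t .
\]
The diagonal matrix $U^\dagger\otimes U-U\otimes U^\dagger$ has $d^2/2$ entries of modulus $2|\sin2t|$, and its other entries vanish. Hence $\trnorm{Q-SQS}=d\,|\sin2t|$. Since $SL(\omega)S=L(\omega)$ for every $\omega$,
\[
\trnorm{Q-L(\omega)}\ge\tfrac12\trnorm{Q-SQS}=\sqrt{d\eta}\,|\cos t| .
\]
Letting $t\to0$ shows that, for every even $d$, the constant $2$ in~\eqref{eq:stability} cannot be replaced by any number below $1$.
\end{remark}

\end{document}
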